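# Clip-High Beats Clip-Low up to a Sharp, Architecture-Independent Threshold in Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing explanations of how clipping moves policy entropy treat the logits of each context as free parameters. We analyze GRPO with true rewards for any smooth autoregressive network with a linear head. We work in the low-entropy limit, with prompts drawn from a density and a nondegeneracy condition on ties between logits. The entropy change becomes an explicit integral over *forks*, the states where the top two tokens tie. The unclipped reward term vanishes at leading order, while clip-low raises entropy and clip-high lowers it.

For $\varepsilon_{\rm high}\ge\varepsilon_{\rm low}$, clip-high dominates for every update if and only if $(1+\varepsilon_{\rm high})(1-\varepsilon_{\rm low})\le1$. The same curve decides the long-run behavior of finite-batch training with dynamic sampling and an SGD-trained head. On or below the curve, a low-entropy policy collapses with high probability under every training schedule. Above it, some schedule keeps the average entropy positive almost surely.

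## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) tends to drain the entropy of a language model. Park et al. (2025) traced part of this loss to the clipping rule of PPO and GRPO (Schulman et al., 2017; Shao et al., 2024). They proved that clip-low raises entropy and clip-high lowers it. Their proof concerns a tabular policy, after one single-sample step, at states where one token holds nearly all the probability.

Their experiments show more. The two signs persist in Transformers, symmetric clipping lowers entropy on balance, and a sweep over $(\varepsilon_{\rm high},\varepsilon_{\rm low})$ hints at a phase diagram. This raises a question: *When parameters are shared and rewards are real, which side of the clip wins, and when can clipping stop the collapse?*

**Contribution.** We answer this question in the low-entropy limit, which is the regime that decides whether entropy can reach zero.

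- Theorem 2.3 computes both clipping contributions and proves their signs. The architecture and the optimizer enter only through a measure on forks and the displacement of each fork. The reward's own contribution is of lower order.
- Theorem 2.4 determines which contribution is larger. In particular, symmetric clipping never raises entropy at leading order.
- Theorem 3.1 shows that the same threshold separates unavoidable from avoidable collapse in stochastic training. It uses no first-order approximation.

### 1.1 Related works

**Entropy dynamics and clipping.** Cui et al. (2025) express the tabular entropy change as a covariance, and Wang et al. (2026) refine this token by token. Shao et al. (2025) identify a clipping bias under random rewards, and Chen et al. (2026) bound its one-step effect on entropy. Petrenko et al. (2026) give a first-order formula for general parameterizations, which they simplify by assuming orthogonal score vectors. Yu et al. (2025) introduced clip-higher and dynamic sampling in DAPO. Our three-term decomposition is that of Park et al. (2025). We know of no earlier theorem that signs or compares its terms for general networks.

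**Shared parameters.** Li (2026) finds that late entropy collapse mostly occurs at fixed states, and that a response's own update accounts for under 2% of the change at its states. Tabular theory describes only that self term. Our analysis allows the logits to be moved by other responses and by momentum.

**Boundary layers.** Wang et al. (2025) showed empirically that a minority of "forking" tokens drives RLVR. Localization of a cold softmax near its tie surfaces has been used for online classification (Kühn et al., 2026) and for expert routing (Rastegar, 2026). We use the same device. Tracking a weight norm through Euler's identity is standard in work on implicit bias (Lyu and Li, 2020).

### 1.2 Notation and preliminaries

A prompt is an embedding $x\in\mathbb R^m$ with a continuous, compactly supported density $\varrho$. A response is $y\in\mathcal A^T$, where $2\le|\mathcal A|<\infty$. A state is $s=(x,u)$, where $u$ is a prefix of length less than $T$, and $s_t=(x,y_{<t})$. The policy is
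$$\pi_\theta(\cdot\mid s)=\operatorname{softmax}(Wh_v(s)),\qquad\theta=(W,v).$$
The hidden state $h_v(x,u)$ is any $C^1$ function of $(v,x)$ that is nonzero on the support of $\varrho$. This includes Transformers with smooth activations and an output bias. Matrix norms are Frobenius norms, and $e_a$ is the basis vector of token $a$.

Each response independently receives a reward $R\in[0,1]$ whose law depends on $(x,y)$. Rewards are *verifiable* if $R$ is a deterministic $\{0,1\}$-valued function of $(x,y)$. They are *random* if the law does not depend on $(x,y)$.

**GRPO.** A group consists of $K\ge2$ responses to one prompt, drawn from $\pi_{\rm old}$. As in Park et al. (2025), the advantage $A$ is the reward minus the group mean, without normalization. Put
$$\kappa=\frac{K-1}{K},\qquad A_\pm=\max(\pm A,0),\qquad r_t=\frac{\pi_\theta(y_t\mid s_t)}{\pi_{\rm old}(y_t\mid s_t)}.$$
A token is *clipped* if $A>0$ and $r_t>1+\varepsilon_{\rm high}$, or if $A<0$ and $r_t<1-\varepsilon_{\rm low}$. The expected update direction is
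$$\nabla\mathcal J=\mathbb E\sum_{t=1}^T A\,r_t\,\mathbf 1\{\text{not clipped}\}\,\nabla_\theta\log\pi_\theta(y_t\mid s_t).$$
We write $\ell_+=\log(1+\varepsilon_{\rm high})$ and $\ell_-=-\log(1-\varepsilon_{\rm low})$. Both lie in $(0,\infty]$.

**Policy entropy.** Let $\mathcal H(\pi_\theta\mid s)$ be the next-token entropy, and let $\mathcal H(\theta)=\mathbb E\sum_t\mathcal H(\pi_\theta\mid s_t)$, with states drawn from $\pi_{\rm old}$. The binary entropy function $H_2$ is extended by zero outside $(0,1)$.

## 2 Theoretical analysis of clipping in neural policies

### 2.1 Setup for the theoretical analysis

Write $W_{\rm old}=\beta\bar W$ with $\|\bar W\|=1$, and set $\omega=(\bar W,v_{\rm old})$. The low-entropy limit is $\beta\to\infty$. We describe the current parameter by
$$\Delta=(\Delta_W,\Delta_v)=\big(W-W_{\rm old},\ (1+\beta)(v-v_{\rm old})\big),\qquad\|\Delta\|\le\Lambda,$$
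where $\Lambda$ is an arbitrary constant. This is the scale on which logits move by bounded amounts. We assume nothing about the optimizer that produced $\Delta$. As $\beta\to\infty$, the change in the logits converges locally uniformly to
$$D=\Delta_Wh_{v_{\rm old}}+\bar W\,(\partial_vh_{v_{\rm old}})\,\Delta_v.$$

For a prefix $u$ and tokens $a\ne b$, define the gap $g(x)=(e_a-e_b)^\top\bar Wh_{v_{\rm old}}(x,u)$. Its *tie surface* is $\{\varrho>0,\ g=0,\ \nabla g\ne0\}$, with surface measure $dS$.

**Assumption 2.1 (Regular ties).** The weights $\omega$ range over a compact set $\Omega$, and the following hold for all $u,a,b$.

1. Nearly flat ties are rare:
$$\vartheta(\gamma):=\sup_{\omega\in\Omega}\ \sup_{0<t\le\gamma}\ t^{-1}\,\mathbb P\big(|g(x)|\le t,\ \|\nabla g(x)\|\le\gamma\big)\to0\quad\text{as }\gamma\to0.$$
2. For each $\omega\in\Omega$ and $dS$-almost every $x$ on the tie surface, no other pair of logits is tied at $u$, at a prefix of $u$, or at an extension of $u$. At such $x$, the reward law of each response is weakly continuous in the prompt.

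The first condition holds whenever $\nabla g\ne0$ at all ties. The continuity condition says that the verifier's discontinuities do not run exactly along the model's ties.

The assumption is generic in the following sense. Suppose $h$ is $C^\infty$, the head has a separate bias at each position, and the verifier's discontinuities are Lebesgue-null. Sard's theorem, applied to gaps and pairs of gaps, and the coarea formula then show that $\Omega=\{\omega\}$ qualifies for almost every bias.

A **fork** is a tuple $(x,u,a,b)$ such that $x$ is a tie point as in condition 2, greedy decoding of $x$ passes through $u$, and $a,b$ are the top tokens at $(x,u)$. Its *branches* $y^a$ and $y^b$ are obtained by appending $a$ or $b$ and continuing greedily. Both orders of $(a,b)$ count as forks. The fork measure and the log-odds displacement are
$$d\mathfrak m=\frac{\varrho(x)}{\|\nabla g(x)\|}\,dS(x),\qquad\xi=D_a(x,u)-D_b(x,u).$$
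For verifiable rewards, let $\nu$ be the restriction of $\mathfrak m$ to forks where $y^a$ is correct and $y^b$ is wrong.

### 2.2 First-order analysis of entropy change

Let $\zeta_t=-\log\pi_\theta(y_t\mid s_t)-\mathcal H(\pi_\theta\mid s_t)$, and define
$$\mathcal E=\underbrace{\mathbb E\sum_tAr_t\zeta_t}_{\mathcal E_{\rm rew}}+\underbrace{\mathbb E\sum_tA_-r_t\zeta_t\mathbf 1_{\{r_t<1-\varepsilon_{\rm low}\}}}_{\mathcal E_{\rm low}}-\underbrace{\mathbb E\sum_tA_+r_t\zeta_t\mathbf 1_{\{r_t>1+\varepsilon_{\rm high}\}}}_{\mathcal E_{\rm high}}.$$
This is a state average of the tabular natural-gradient expression of Park et al. (2025). A linear head makes it meaningful for every architecture.

**Proposition 2.2.** Let $F$ be the Fisher matrix of $\pi_\theta$, summed over the states of a response and averaged over $\pi_{\rm old}$. Let $F^+$ be its pseudoinverse. Then
$$\mathcal H(\theta+\eta F^+\nabla\mathcal J)-\mathcal H(\theta)=\eta\,\mathcal E+o(\eta),\qquad\langle W,\nabla_W\mathcal J\rangle=-\mathcal E.$$

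Appendix A contains the proof. Under the natural policy gradient (Kakade, 2001), $\mathcal E$ is therefore the rate of entropy change. Under the ordinary gradient, it is the rate at which $\|W\|^2/2$ shrinks.

### 2.3 Characterization of clipping at forks

With $X=e^\xi$, define
$$U(\xi)=\frac{X}{(X-1)^2}\int_{\varepsilon_{\rm high}}^{X-1}\frac{\rho}{1+\rho}\log\frac{\rho}{X-1-\rho}\,d\rho\qquad(\xi>\ell_+),$$
$$L(\xi)=\frac{X}{(X-1)^2}\int_{\varepsilon_{\rm low}}^{1-1/X}\frac{\rho}{1-\rho}\log\frac{\rho}{1-1/X-\rho}\,d\rho\qquad(\xi>\ell_-).$$
Each function is zero outside its stated range.

**Theorem 2.3 (Sign law).** Under Assumption 2.1, the total mass $|\mathfrak m|$ is finite. The following limits hold as $\beta\to\infty$, uniformly over $\omega\in\Omega$ and $\|\Delta\|\le\Lambda$.

(a) $\beta\,\mathcal H(\theta_{\rm old})\to\frac{\pi^2}{6}|\mathfrak m|$.

(b) For every reward law, $\beta\,\mathcal E_{\rm rew}\to0$.

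(c) For verifiable rewards,
$$\beta\,\mathcal E_{\rm low}\to\kappa\int L(\xi)\,d\nu,\qquad\beta\,\mathcal E_{\rm high}\to\kappa\int U(\xi)\,d\nu.$$
Moreover, $L(\xi)>0$ for all $\xi>\ell_-$, and $U(\xi)>0$ for all $\xi>\ell_+$.

Appendix B contains the proof. An active clip thus changes entropy at a rate comparable to the entropy itself, while the reward acts at a smaller order. The signs can fail at individual states, because the most likely token may be clipped. They are restored by averaging over the nearly uniform distribution of logit gaps near a tie.

**Remark (Heavy-head states).** Fix $\delta_0<1/2$. Appendix B also shows that $\beta$ times the expected number of states with top probability below $1-\delta_0$ tends to $|\mathfrak m|\log\frac{1-\delta_0}{\delta_0}$. For $\delta_0=0.3,\,0.1,\,0.01$, this predicts the proportions $1:2.6:5.4$. The last row of Table 1 in Park et al. (2025) gives about $1:2.7:4.7$.

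Their sign theorems require $\delta_0$ below about $0.013$ for a vocabulary of 150,000 tokens. In our limit, almost all states meet that requirement, but together they carry only about 5% of the entropy.

### 2.4 The sharp threshold

**Theorem 2.4.** Let $\varepsilon_{\rm low}<1$ and $\varepsilon_{\rm low}\le\varepsilon_{\rm high}$.

(a) If $(1+\varepsilon_{\rm high})(1-\varepsilon_{\rm low})\le1$, then $U(\xi)>L(\xi)$ for all $\xi>\ell_+$, and both vanish otherwise.

(b) If $(1+\varepsilon_{\rm high})(1-\varepsilon_{\rm low})>1$, there is $\xi_*\in(\ell_-,\infty]$ such that $L>U$ on $(\ell_-,\xi_*)$ and $U>L$ on $(\xi_*,\infty)$. If $\varepsilon_{\rm high}$ is finite, then $\ell_+<\xi_*<\infty$.

Consequently, for verifiable rewards and each $\omega\in\Omega$ with $\nu\ne0$,
$$\lim_{\beta\to\infty}\beta\,\mathcal E\le0\ \text{ for every }\Delta\quad\Longleftrightarrow\quad(1+\varepsilon_{\rm high})(1-\varepsilon_{\rm low})\le1.$$

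Appendix C contains the proof. The boundary consists of the clipping intervals that are symmetric on a logarithmic scale. For $\varepsilon_{\rm low}=0.2$, it lies at $\varepsilon_{\rm high}=0.25$, between the symmetric default and DAPO's $0.28$. Part (b) also limits clip-higher, since any finite upper clip wins again once the displacement is large.

Random rewards give a simpler formula.

**Corollary 2.5.** For random rewards and finite $\ell_\pm$,
$$\beta\,\mathcal E\to\mathbb E[A_+]\int_{\xi>0}\Big[H_2\Big(\frac{\varepsilon_{\rm low}}{1-e^{-\xi}}\Big)-H_2\Big(\frac{\varepsilon_{\rm high}}{e^{\xi}-1}\Big)\Big]d\mathfrak m.$$
Under symmetric clipping, the integrand is nonpositive for $\xi\le\ell_++\ell_-$ and positive beyond. It has one sign for all $\xi$ if and only if $\varepsilon_{\rm high}(1-2\varepsilon_{\rm low})=\varepsilon_{\rm low}$, and it is then nonnegative.

## 3 Long-run entropy dynamics

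We now follow an entire stochastic training run. Rewards are verifiable, Assumption 2.1 holds, and $\nu\ne0$ for every $\omega\in\Omega$.

Each rollout sets $\theta_{\rm old}=\theta$ and then takes inner steps. An inner step draws $B\ge1$ fresh groups from $\pi_{\rm old}$, each conditioned on containing both a correct and a wrong response. This is DAPO's dynamic sampling. The head is updated by $W\leftarrow W+\eta\hat g$, where $\hat g$ is the clipped gradient averaged over the $BK$ responses.

A **schedule** is any rule, depending only on the past, that does the following.

- It chooses each rollout's $\eta$ from a fixed compact subset of $(0,\infty)$.
- It updates the body $v$ in any way, for example along AdamW directions.
- It ends each rollout after between $1$ and $M$ steps, and keeps $\|\Delta\|\le\Lambda$ whenever a gradient is computed.

The constants $M$ and $\Lambda$ are arbitrary and belong to the schedule. Let $\beta_n$, $\omega_n$ and $\mathcal H_n$ be the head norm, normalized weights and on-policy entropy at the start of rollout $n$. The run *exits* if some $\omega_n$ is undefined or outside $\Omega$.

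**Theorem 3.1 (Phase transition).** Fix $B$ and $K$, and let $\varepsilon_{\rm low}<1$ and $\varepsilon_{\rm low}\le\varepsilon_{\rm high}$.

(a) Suppose $(1+\varepsilon_{\rm high})(1-\varepsilon_{\rm low})\le1$. For every schedule there is a constant $C$ such that, with probability at least $1-C/\beta_0^2$, the run exits or
$$\mathcal H_n=\Theta(n^{-1/2}).$$
The same conclusion holds for any $\varepsilon_{\rm high}$ when clip-low is turned off.

(b) Suppose $(1+\varepsilon_{\rm high})(1-\varepsilon_{\rm low})>1$. There are a schedule and a constant $c>0$ such that, from every initialization, almost surely the run exits or
$$\liminf_{n\to\infty}\frac1n\sum_{j<n}\mathcal H_j\ge c.$$

Appendix D contains the proof. Entropy is of order $1/\beta$, and for large $\beta$ one inner step has conditional drift
$$\mathbb E\,\|W+\eta\hat g\|^2-\|W\|^2=\underbrace{2\eta\lambda\int(U-L)(\xi)\,d\nu}_{\text{clipping}}+\underbrace{\eta^2\,\mathbb E\|\hat g\|^2}_{\text{finite step}}+o(1),\tag{1}$$
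where $\lambda$ is bounded above and below by positive constants. In case (a), both terms enlarge the head. The second is always present, and the first is of larger order in $\eta$ whenever clipping is active.

In case (b), we hold the iterates where only clip-low acts and show that it overcomes the second term. That schedule uses plain SGD, a frozen body and early stopping. It is built from $\nu$, so part (b) is an existence result and does not supply a tuning recipe.

Some models cannot exit unless $W$ is exactly zero. Take two tokens, $T=1$, $h(x)=x$, and $\varrho$ positive on a spherical shell about the origin in dimension $m\ge2$. Let membership in a fixed ball determine the correct token. Then $\Omega$ can be the set of all unit heads whose rows sum to zero, and gradient steps preserve that sum.

## 4 Conclusion

At low entropy, clipping acts through binary forks and has the same form in every architecture we consider. This gives the sign law for shared parameters and true rewards, explains why symmetric clipping lowers entropy, and locates the boundary beyond which collapse can be prevented.

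The results have several limitations. They are asymptotic with $T$ fixed, so a response meets at most one fork, whereas long reasoning traces meet many. Prompts must have a density, and Assumption 2.1 excludes a model whose decision boundary matches the verifier exactly. Theorem 3.1 also requires an SGD-trained head, fresh minibatches and weights that remain in $\Omega$. Letting $T$ grow with $\beta$ is the main open direction.

## References

- Chen, P., Li, X., Li, Z., Yin, W., Chen, X., and Lin, T. (2026). Exploration vs exploitation: Rethinking RLVR through clipping, entropy, and spurious reward. *ICLR*.
- Chow, Y. S. (1960). A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* 11.
- Cui, G., et al. (2025). The entropy mechanism of reinforcement learning for reasoning language models. arXiv:2505.22617.
- Kakade, S. (2001). A natural policy gradient. *NeurIPS*.
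- Kühn, M., Thelge, Y., and Rosenow, B. (2026). A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
- Li, R. (2026). Where does the entropy go? An entropy ledger for reinforcement learning with verifiable rewards. arXiv:2612.19194.
- Lyu, K., and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Park, J. R., Kim, J., Kim, G., Jo, J., Choi, S., Cho, J., and Ryu, E. K. (2025). Clip-low increases entropy and clip-high decreases entropy in reinforcement learning of large language models. arXiv:2509.26114.
- Petrenko, A., et al. (2026). Entropy-preserving reinforcement learning. arXiv:2603.11682.
- Rastegar, R. (2026). Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124.
- Schulman, J., et al. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
- Shao, R., et al. (2025). Spurious rewards: Rethinking training signals in RLVR. arXiv:2506.10947.
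- Shao, Z., et al. (2024). DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
- Wang, Shenzhi, et al. (2025). High-entropy minority tokens drive effective reinforcement learning for LLM reasoning. *NeurIPS*.
- Wang, Shumin, et al. (2026). On the entropy dynamics in reinforcement fine-tuning of large language models. arXiv:2602.03392.
- Yu, Q., et al. (2025). DAPO: An open-source LLM reinforcement learning system at scale. *NeurIPS*.

## A Analysis of the linear head: Proof of Proposition 2.2

Let $\mathbf u=(W,0)$. Moving in this direction rescales all logits, so
$$\langle\mathbf u,\nabla\log\pi_\theta(a\mid s)\rangle=\log\pi_\theta(a\mid s)+\mathcal H(\pi_\theta\mid s).$$
This gives $\langle\mathbf u,\nabla\mathcal J\rangle=-\mathcal E$, and the same identity holds for each sampled gradient. Since the score has mean zero, it also gives
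$$\nabla\mathcal H=-\mathbb E\sum_t\mathbb E_{a\sim\pi_\theta(\cdot\mid s_t)}\big[(\log\pi_\theta+\mathcal H(\pi_\theta\mid s_t))\,\nabla\log\pi_\theta\big]=-F\mathbf u.$$
A vector in $\ker F$ is orthogonal to almost every score, and hence to $\nabla\mathcal J$. Thus $FF^+\nabla\mathcal J=\nabla\mathcal J$, and
$$\langle\nabla\mathcal H,F^+\nabla\mathcal J\rangle=-\langle\mathbf u,\nabla\mathcal J\rangle=\mathcal E.\qquad\blacksquare$$

## B Analysis of forks: Proof of Theorem 2.3

Consider a measurable token statistic $\varphi(\mathbf p,\mathbf q,h,c)$. Its arguments are the old and current next-token distributions, the current hidden state and the sampled token. Let $\varphi_t$ be its value at position $t$.

At a fork $(x,u,a,b)$ and for $p\in(0,1)$, put
$$q=\frac{pe^\xi}{1-p+pe^\xi},\qquad\varphi[p]=\varphi\big(pe_a+(1-p)e_b,\ qe_a+(1-q)e_b,\ h_{v_{\rm old}}(x,u),\ a\big).$$
For continuous $\alpha$, let $w_\alpha(p)$ be the mean of $\alpha(A)$ for a response equal to $y^a$, when each other response is independently $y^a$ with probability $p$ and $y^b$ otherwise.

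**Lemma B.1.** Suppose $|\varphi|\le C\sqrt{(1-p_c)/p_c}$ for all arguments arising with $\omega\in\Omega$ and $\|\Delta\|\le\Lambda$. Suppose also that, at each fork, $\varphi$ is continuous at the argument of $\varphi[p]$ for all but finitely many $p$. Then $|\mathfrak m|<\infty$ and
$$\beta\,\mathbb E\sum_t\alpha(A)\varphi_t\to\int\!\!\int_0^1w_\alpha(p)\,\varphi[p]\,\frac{dp}{1-p}\,d\mathfrak m.$$
The convergence is uniform in $(\omega,\Delta)$, and the limit is continuous in $(\omega,\Delta)$.

*Proof.* It suffices to prove convergence to the right-hand side at $(\omega,\Delta)$ along every sequence with $\beta_n\to\infty$ and $(\omega_n,\Delta_n)\to(\omega,\Delta)$. On a compact set, this implies both uniformity and continuity. Along such a sequence, each gap $g_n$ converges to $g$ locally in $C^1$, and the logit displacement converges locally uniformly to $D$.

*Step 1: domination.* Split the expectation according to the prefix $u$ and the unordered top pair $\{a,b\}$ of old logits at $(x,u)$, breaking ties in a fixed order. There are finitely many pieces. Each has the form $\beta_n\int f_n\varrho\,dx$, where
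$$f_n(x)=\mathbf 1\{\text{top pair is }\{a,b\}\}\;\pi_{\rm old}(u\mid x)\sum_cp_c\,\mathbb E[\alpha(A)\mid x,u,c]\,\varphi(\mathbf p,\mathbf q,h,c).$$
Since $\sum_c\sqrt{p_c(1-p_c)}\le|\mathcal A|\sqrt{1-\max_cp_c}$, we have
$$|f_n|\le Ce^{-\beta_n|g_n|/2}.\tag{2}$$

*Step 2: the pointwise limit.* Let $x$ be a tie point satisfying condition 2 of Assumption 2.1. Suppose $x_n\to x$ with $\beta_ng_n(x_n)=z$ fixed. All other gaps at $u$, its prefixes and its extensions diverge after multiplication by $\beta_n$. If $(x,u,a,b)$ is not a fork, it follows that $f_n(x_n)\to0$.

If it is a fork, set $p=e^z/(1+e^z)$. Each response equals $y^a$ or $y^b$ with limiting probabilities $p$ and $1-p$, and the reward laws converge weakly. The current log-odds tend to $z+\xi$. Tokens $c\notin\{a,b\}$ contribute $O(\sqrt{p_c})\to0$. For all but finitely many $z$, therefore, $f_n(x_n)$ tends to $p\,w_\alpha(p)\varphi[p]$ plus the corresponding term for the reversed fork at $1-p$.

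*Step 3: integration away from critical points.* Multiply the integrand by
$$\chi_\gamma=\min\{1,\ (2\|\nabla g\|/\gamma-1)_+\}.$$
Cover the compact set $\{g=0,\ \|\nabla g\|\ge\gamma/2\}\cap\operatorname{supp}\varrho$ by finitely many open boxes, on each of which one partial derivative of $g$ is bounded away from zero. Take a continuous partition of unity near this set, compactly supported in the boxes. By (2), the leftover part is exponentially small.

In one box, write $x=(x',x_j)$, where $x_j$ is the distinguished coordinate. Substitute $z=\beta_ng_n(x',x_j)$, so that $\beta_n\,dx=dx'\,dz/|\partial_jg_n|$. The integrand, extended by zero, is dominated by $Ce^{-|z|/2}$.

For fixed $(x',z)$, the solution $x_n$ converges to the zero of $g$ on that line if the box contains one. Otherwise the integrand is eventually zero. Surface-null sets project to null sets of $x'$, and limit points with $\varrho=0$ contribute nothing. Step 2 and dominated convergence now apply. Using
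$$\frac{dx'}{|\partial_jg|}=\frac{dS}{\|\nabla g\|},\qquad p\,dz=\frac{dp}{1-p},$$
we obtain the stated limit with $\chi_\gamma\,d\mathfrak m$ in place of $d\mathfrak m$.

*Step 4: removing the cutoff.* Where $\chi_\gamma<1$ on the support of $\varrho$, eventually $\|\nabla g_n\|\le2\gamma$. By (2) and integration over the level sets of $|g_n|$, this region contributes at most
$$C\big(2\vartheta(2\gamma)+\beta_ne^{-\beta_n\gamma}\big).$$
First take $\alpha=1$ and $\varphi=-\log p_c$, for which the inner integral is $\pi^2/6$. One small value of $\gamma$ shows that $\beta_n\mathcal H(\theta_{\rm old})$ is bounded. This bounds $\int\chi_\gamma\,d\mathfrak m$ for all $\gamma$, so $|\mathfrak m|<\infty$. For general $\varphi$ the inner integral is bounded, and letting $\gamma\to0$ finishes the proof. ∎

The old and current logits differ by bounded amounts. Hence $q_c/p_c$ and $(1-q_c)/(1-p_c)$ are bounded above and below. The entropy of $\mathbf q$ is at most
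$$H_2(q_c)+(1-q_c)\log|\mathcal A|\le C\sqrt{1-q_c}.$$
The bound in the lemma therefore holds for $\zeta$, $\zeta^2$ and $(e_c-\mathbf q)h^\top$. It survives multiplication by $r=q_c/p_c$ and by clipping indicators. At a fork,
$$r=q+(1-q)e^\xi,\qquad1-p=\frac{(1-q)e^\xi}{r},\tag{3}$$
so each clipping indicator has at most one discontinuity in $p$.

*Proof of Theorem 2.3.* Part (a) is the case $\alpha=1$, $\varphi=-\log p_c$.

For $\varphi=r\zeta$, use $-\log q-H_2(q)=(1-q)\log\frac{1-q}{q}$ and $\frac{dp}{p(1-p)}=\frac{dq}{q(1-q)}$. These give
$$\varphi[p]\,\frac{dp}{1-p}=\log\frac{1-q}{q}\,dq.\tag{4}$$

For (b), let $\mu_a,\mu_b$ be the mean rewards of the branches. With $\alpha(A)=A$, we have $w_\alpha(p)=\kappa(1-p)(\mu_a-\mu_b)$. The reversed fork has probabilities $1-p$ and $1-q$. The two orientations together contribute
$$\kappa(\mu_a-\mu_b)\int_0^1\big[(1-p)+p\big]\log\frac{1-q}{q}\,dq=0.\tag{5}$$

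For (c), the weight of $A_+$ is $\kappa(1-p)$ on the forks counted by $\nu$, and zero elsewhere. The weight of $A_-$ is $\kappa(1-p)$ on their reversals, and zero elsewhere. A reversal has displacement $-\xi$. By (3), the clipped ranges are $q<q_+$ for the correct token and $q<q_-$ for the wrong token, where
$$q_+=1-\frac{\varepsilon_{\rm high}}{X-1}\quad(\xi>\ell_+),\qquad q_-=1-\frac{\varepsilon_{\rm low}}{1-1/X}\quad(\xi>\ell_-),$$
and $q_\pm=0$ otherwise. Let $p_\pm(q)$ be the old probability of a token with current probability $q$ and displacement $\pm\xi$. The limits in (c) then hold with
$$U=\int_0^{q_+}(1-p_+)\log\frac{1-q}{q}\,dq,\qquad L=\int_0^{q_-}(1-p_-)\log\frac{1-q}{q}\,dq.\tag{6}$$
Substituting $\rho=|r-1|$ and using (3) gives the formulas of Section 2.3.

Finally, $H_2'(q)=\log\frac{1-q}{q}$. Integration by parts turns each integral in (6) into
$$\big(1-p_\pm(q_\pm)\big)H_2(q_\pm)+\int_0^{q_\pm}H_2(q)\,p_\pm'(q)\,dq.$$
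This is positive when $q_\pm>0$, because $p_\pm$ is increasing. ∎

For the remark on heavy-head states, apply the lemma to $\mathbf 1\{\max\mathbf p<1-\delta_0\}$. The inner integral is $\int_{\delta_0}^{1-\delta_0}\frac{dp}{1-p}=\log\frac{1-\delta_0}{\delta_0}$. Similarly, when $\mathfrak m\neq0$, the limiting share of entropy at the remaining states is
$$\frac{6}{\pi^2}\Big(\int_0^{\delta_0}+\int_{1-\delta_0}^1\Big)\frac{-\log p}{1-p}\,dp.$$

## C Proofs of Theorem 2.4 and Corollary 2.5

*Proof of Theorem 2.4.* Let $k_+(\rho)$ and $k_-(\rho)$ be the integrands defining $U$ and $L$ in Section 2.3. Put
$$G(X)=\frac{(X-1)^2}{X}\,(U-L),$$
which is continuous by (6). Identity (5) says that $\int_0^{X-1}k_+=\int_0^{1-1/X}k_-$. Hence, for $\xi\ge\max(\ell_+,\ell_-)$,
$$G(X)=\int_0^{\varepsilon_{\rm low}}k_-\,d\rho-\int_0^{\varepsilon_{\rm high}}k_+\,d\rho.\tag{7}$$

*On and above the threshold.* Here $\ell_+\ge\ell_-$. If $\ell_+=\infty$, then $U=0$ and (b) holds with $\xi_*=\infty$. Otherwise, differentiate (7) for $\xi>\ell_+$, and change variables by $\rho\mapsto\rho/(1-\rho)$ in the $k_-$ term. With $j(\rho)=\frac{\rho}{(1+\rho)(X-1-\rho)}$, this gives
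$$G'(X)=\int_0^{\varepsilon_{\rm high}}j\,d\rho-\frac1X\int_0^{\varepsilon_{\rm low}/(1-\varepsilon_{\rm low})}j\,d\rho>0,$$
because $\varepsilon_{\rm low}/(1-\varepsilon_{\rm low})\le\varepsilon_{\rm high}$ and $X>1$. As $X\to\infty$, the first integral in (7) stays bounded and the second tends to $-\infty$. Thus $G\to\infty$.

If $\ell_+>\ell_-$, then $U=0<L$ on $(\ell_-,\ell_+]$, and (b) follows. If $\ell_+=\ell_-$, then $G(e^{\ell_+})=0$. This proves (a) on the threshold.

*Symmetric clipping.* By (7), it suffices to show $k_->k_+$ for $0<\rho<1-1/X$ to obtain $G>0$ for $\xi>\ell_-$. Set $Y=(1-1/X-\rho)/\rho>0$. Then $(X-1-\rho)/\rho=XY+X-1>XY$, so
$$k_--k_+>\frac{\rho}{1+\rho}\Big(\xi-\frac{2\rho}{1-\rho}\log Y\Big).$$
The bracket is positive, because
$$\xi=-\log(1-\rho-\rho Y)>-\log\Big(1-\frac{\rho Y}{1-\rho}\Big)\ge\frac{\rho Y}{1-\rho}\ge\frac{2\rho}{1-\rho}\log Y.$$

*The rest of (a).* For $\ell_+<\xi\le\ell_-$, we have $L=0<U$. Now fix $\xi>\ell_-$. The function $k_+$ is first negative and then positive, so $U$ first increases and then decreases in $\varepsilon_{\rm high}$. Its minimum over $[\varepsilon_{\rm low},\,\varepsilon_{\rm low}/(1-\varepsilon_{\rm low})]$ is therefore attained at an endpoint. We have shown $U>L$ at both endpoints.

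*The equivalence.* Theorem 2.3 gives $\beta\mathcal E\to\kappa\int(L-U)\,d\nu$, so (a) proves one direction. For the other, let
$$\psi=(e_a-e_b)\,h_{v_{\rm old}}(x,u)^\top.$$
When $\Delta_v=0$, we have $\xi=\langle\psi,\Delta_W\rangle$. Take $\Delta_W$ to be a positive multiple of a point in the $\nu$-essential range of $\psi$, scaled so that $\operatorname{ess\,sup}_\nu\xi\in(\ell_-,\ell_+)$. Then $\int U\,d\nu=0<\int L\,d\nu$. ∎

*Proof of Corollary 2.5.* The weights of $A_+$ and $A_-$ both equal $\mathbb E[A_+]$, since $\mathbb EA=0$. By (4), the integrals in (6) are replaced by $H_2(q_\pm)=H_2(1-q_\pm)$. This gives the formula.

For $\xi>\max(\ell_+,\ell_-)$, both arguments of $H_2$ lie in $(0,1)$. For such arguments, $H_2(s)-H_2(t)$ has the sign of $(s-t)(1-s-t)$. The integrand therefore has the sign of
$$(\varepsilon_{\rm low}X-\varepsilon_{\rm high})\big((1-\varepsilon_{\rm low})X-(1+\varepsilon_{\rm high})\big).$$
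For smaller $\xi$, only the clip with the smaller $\ell_\pm$ can be active. This proves the symmetric case.

In general, the sign changes at $\xi=\ell_++\ell_-$ unless the two roots coincide. They coincide exactly when $\varepsilon_{\rm high}(1-2\varepsilon_{\rm low})=\varepsilon_{\rm low}$. The product is then a positive multiple of a square and $\ell_-<\ell_+$, so the integrand is nonnegative. ∎

## D Proof of Theorem 3.1

### D.1 One inner step

Expectations in this subsection are conditional on the past. Estimates hold for large $\beta$, uniformly over $\omega\in\Omega$ and $\|\Delta\|\le\Lambda$.

Let $P$ be the probability that a group contains both rewards. Such a group contains a token of old probability at most $1/2$. Hence
$$\frac1T\,\mathbb E\sum_tA_+\big(1-\pi_{\rm old}(y_t\mid s_t)\big)\le P\le\frac{K\,\mathcal H(\theta_{\rm old})}{\log2}.$$
By Lemma B.1, $\beta$ times the left side tends to $\kappa|\nu|/(2T)$, which is continuous and positive on $\Omega$. Therefore $\lambda:=\kappa/(\beta P)$ lies in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $\mathcal H(\theta_{\rm old})=\Theta(1/\beta)$. Full support of the policy gives $P>0$ for every $\beta$.

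Discarded groups have zero gradient, so $\mathbb E\hat g=\nabla_W\mathcal J/P$. Proposition 2.2 and Theorem 2.3 now give (1). We also claim that
$$\|\hat g\|\le C,\qquad\mathbb E\langle W,\hat g\rangle^2\le C,\qquad\mathbb E\|\hat g\|^2\ge c>0.\tag{8}$$
The first bound holds because ratios and hidden states are bounded. The second follows from $\mathbb E\sum_t\zeta_t^2=O(1/\beta)$, by Lemma B.1. Both also hold for bounded $\beta$, where all logits are bounded.

For the third, let $g_1$ be the gradient of one unconditioned group. Then $\mathbb E\|\hat g\|^2\ge\mathbb E\|g_1\|^2/(BP)$. Take a sequence as in Lemma B.1, a fork counted by $\nu$, and $z$ with $p>1/(1+\varepsilon_{\rm high})$. With positive limiting probability, the group is $(y^a,y^b,\dots,y^b)$.

On that event, tokens away from the fork contribute $o(1)$. Token $a$ is unclipped and contributes a fixed positive multiple of $\psi$, up to $o(1)$. Each token $b$ contributes a nonnegative multiple of $\psi$, up to $o(1)$. Fatou's lemma in the coordinates of Step 3 gives $\liminf\beta_n\mathbb E\|g_1\|^2>0$. Compactness makes this uniform, proving (8).

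Finally, let $Q(\xi)$ be the sum of the two integrals in (6) with the logarithms removed. It is continuous, and positive exactly when $\xi>\min(\ell_+,\ell_-)$. For $\varphi=r(e_c-\mathbf q)h^\top$, the analogue of (4) is $\varphi[p]\,dp/(1-p)=\psi\,dq$. Summing the two orientations gives
$$\mathbb E\hat g=\lambda\int\big(1-Q(\xi)\big)\psi\,d\nu+o(1).\tag{9}$$

### D.2 Proof of part (a)

Stop the run if it exits, and write
$$\beta_n^2=\beta_0^2+\sum_{j<n}d_j+Z_n,$$
where $d_j$ is the conditional mean increment of rollout $j$. By (8) and the bound $M$, the $d_j$ are bounded and the martingale $Z_n$ has increments with bounded second moments.

We use the Hájek–Rényi–Chow inequality (Chow, 1960). For a square-integrable martingale starting at zero and positive nondecreasing $a_n$, it states that
$$\mathbb P(\exists n\ge1:|Z_n|\ge a_n)\le\sum_{n\ge1}a_n^{-2}\,\mathbb E(Z_n-Z_{n-1})^2.$$

We have $U\ge L$ by Theorem 2.4(a), or because $L=0$ when clip-low is off. By (1) and (8), there are $c,\beta_*>0$ such that $d_j\ge c$ whenever $\beta_j\ge\beta_*$ before exit.

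Assume $\beta_0^2\ge2\beta_*^2$, since otherwise the claim is trivial for large $C$. Take $a_n=(\beta_0^2+cn)/2$. With probability at least $1-C/\beta_0^2$, we have $|Z_n|<a_n$ for all $n$. Induction then gives $a_n\le\beta_n^2\le C(\beta_0^2+n)$ until exit. Since $\mathcal H_n=\Theta(1/\beta_n)$, part (a) follows. ∎

### D.3 Proof of part (b)

Now $\ell_-<\ell_+$. Freeze the body and write $\Delta=W-W_{\rm old}$.

**Lemma D.1.** For each $\omega_0\in\Omega$, there are a learning rate and a bounded stopping rule that keeps $\Delta$ bounded, with the following property. For all $\omega$ in a neighborhood of $\omega_0$ in $\Omega$ and all large $\beta$, the mean change $d$ of $\|W\|^2$ over one rollout is at most a negative constant.

*Proof.* Let $\nu$ and $\psi$ be those of $\omega_0$, and define
$$\bar\psi=\int\psi\,d\nu,\qquad N(\Delta)=\operatorname*{ess\,sup}_\nu\,\langle\psi,\Delta\rangle,\qquad\bar Q(\Delta)=\int Q(\langle\psi,\Delta\rangle)\,d\nu.$$
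The function $N$ is convex, Lipschitz and positively homogeneous. The function $\bar Q$ is continuous, and positive exactly where $N>\ell_-$.

Below, $o(1)$ refers to $(\beta,\omega)\to(\infty,\omega_0)$ after all parameters of the rule have been fixed. By the continuity in Lemma B.1, equations (1) and (9) hold with this $\nu$ and $\psi$. The factor $\lambda$ is constant during a rollout.

Take $0<\gamma<\min(1,\ell_+-\ell_-)$. Since $q_-\to0$ as $\xi\downarrow\ell_-$, formula (6) gives
$$L(\xi)\ge\Gamma_\gamma\,Q(\xi)\quad\text{for }\xi\le\ell_-+\gamma,\qquad\text{where }\Gamma_\gamma\to\infty\text{ as }\gamma\to0.$$
Our stopping time $\tau$ will occur no later than the first $k$ with $N(\Delta_k)\ge\ell_-+\gamma$. Then $U$ vanishes at every step, and (1) yields
$$d\le-2\Gamma_\gamma S+I+o(1),\tag{10}$$
where
$$S=\eta\lambda\,\mathbb E\sum_{k<\tau}\bar Q(\Delta_k),\qquad I=\eta^2\,\mathbb E\sum_{k<\tau}\|\hat g_k\|^2.$$

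*Case 1: $\bar\psi\ne0$.* Here $N(\bar\psi)\ge\|\bar\psi\|^2/|\nu|>0$. Fix $\gamma$ with $\Gamma_\gamma\ge1$, and put
$$t_0=\frac{\ell_-}{N(\bar\psi)},\qquad t_1=\frac{\ell_-+\gamma}{N(\bar\psi)}.$$
Stop also when $\|\Delta_k\|\ge t_1\|\bar\psi\|+1$, or after $M=\lceil t_1/(\eta\lambda_-)\rceil$ steps. Then $I=O(\eta)$. By (9) and Doob's inequality,
$$\mathbb E\max_{k\le\tau}\|\Delta_k-k\eta\lambda\bar\psi\|\le C(S+\sqrt\eta)+o(1).$$

The function $\bar Q$ is bounded below near the middle third of the segment $\{t\bar\psi:t_0\le t\le t_1\}$. Hence there is $\delta>0$, independent of small $\eta$, with the following property. If the maximum above is less than $\delta$, the path passes along that middle third before stopping, and $\eta\lambda\sum_{k<\tau}\bar Q(\Delta_k)\ge\delta$.

Markov's inequality now gives $S\ge\delta-C(S+\sqrt\eta)-o(1)$. Thus $S$ is bounded below independently of small $\eta$, while $I=O(\eta)$. By (10), a small enough $\eta$ works.

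*Case 2: $\bar\psi=0$.* Let $\mathcal V$ be the span of the essential range of $\psi$, and let $\Pi$ be the orthogonal projection onto it. For nonzero $\Delta\in\mathcal V$, the function $\langle\psi,\Delta\rangle$ has $\nu$-integral zero and is not almost everywhere zero. Therefore $N(\Delta)>0$. By compactness, $N(\Delta)\ge c_0\|\Pi\Delta\|$ for all $\Delta$ and some $c_0>0$.

Stop also when $\|\Delta_k-\Pi\Delta_k\|\ge1$, or after $M$ steps. Before stopping, we have $\|\Delta_k\|\le\Lambda:=1+(\ell_-+1)/c_0$.

Apply Lemma B.1 with $\alpha=|A|$ and $\varphi=r\,\|(\mathrm{Id}-\Pi)((e_c-\mathbf q)h^\top)\|$. Its limit at $\omega_0$ is zero, so $\mathbb E\|\hat g-\Pi\hat g\|=o(1)$. Stopping because $\|\Delta_k-\Pi\Delta_k\|\ge1$ therefore has probability $o(1)$.

Expanding $\|\Delta_\tau\|^2$ and using (9), with $\xi_k=\langle\psi,\Delta_k\rangle$, gives
$$I=\mathbb E\|\Delta_\tau\|^2+2\eta\lambda\,\mathbb E\sum_{k<\tau}\int\xi_kQ(\xi_k)\,d\nu+o(1)\le C_0(1+S)+o(1).\tag{11}$$
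The constant $C_0$ does not depend on $\gamma$, $M$ or $\eta\le1$. Fix $\gamma$ with $\Gamma_\gamma\ge2C_0$. If $S\ge1$, then (10) and (11) give $d\le-2C_0+o(1)$. It remains to arrange $S\ge1$.

Suppose first that $N(\Delta_\tau)\ge\ell_-+\gamma$ with probability at least $1/2$. Let $\mathcal K=\{N\le\ell_-\}$ and $4\delta=\gamma/\operatorname{ess\,sup}\|\psi\|$, and define
$$V(\Delta)=\big(\operatorname{dist}(\Delta,\mathcal K)-2\delta\big)_+^2.$$
Then $\mathbb EV(\Delta_\tau)\ge2\delta^2$. The function $V$ is the squared distance to a convex set, so its gradient is 2-Lipschitz. That gradient is a nonnegative multiple of $\Delta-\Delta^*$, where $\Delta^*$ is the nearest point of $\mathcal K$.

Almost everywhere on $\{Q(\xi)>0\}$, we have $\langle\psi,\Delta-\Delta^*\rangle\ge\xi-\ell_->0$. By (9), therefore, $\langle\nabla V,\mathbb E\hat g\rangle\le o(1)$. For small $\eta$, a step starting within $\delta$ of $\mathcal K$ leaves $V$ equal to zero. Hence
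$$2\delta^2\le C\eta^2\,\mathbb E\,\#\{k<\tau:\operatorname{dist}(\Delta_k,\mathcal K)\ge\delta\}+o(1)\le C_\delta\,\eta S+o(1).$$
The last inequality holds because $\bar Q$ is bounded below on the compact set $\{\|\Delta\|\le\Lambda,\ \operatorname{dist}(\Delta,\mathcal K)\ge\delta\}$. Fix $\eta$ small enough that this forces $S\ge1$. This choice does not depend on $M$.

Otherwise, $\tau=M$ with probability at least $1/2-o(1)$. By (8), $I\ge c\eta^2M/3$. Choose $M$ large enough that (11) again forces $S\ge1$. ∎

To finish, cover $\Omega$ by finitely many neighborhoods from Lemma D.1. In each rollout, use the rule of the first neighborhood containing $\omega_n$. This is a schedule. For some constants $c,C,\beta_*>0$, before exit it satisfies
$$d_j\le-c+(c+C)\,\mathbf 1\{\beta_j<\beta_*\}.$$
The martingale strong law gives $Z_n/n\to0$ almost surely. Since $\beta_n^2\ge0$, almost every run that never exits satisfies
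$$\liminf_{n\to\infty}\frac1n\,\#\{j<n:\beta_j<\beta_*\}\ge\frac{c}{c+C}.$$
When $\beta_j<\beta_*$ and $\omega_j\in\Omega$, all logits are uniformly bounded, so $\mathcal H_j$ is bounded below by a positive constant. This proves part (b). ∎
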